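\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{axiom}{Axiom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ext}{\mathrm{ext}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Rank Monotonicity and the Depth of Power in Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A power index is rank monotone if a firm that signs a new sharing agreement is never overtaken by a firm that takes no part in it. We determine how many stages of technology propagation such an index can count. On networks with \emph{a priori} unions we allow sublicensing of any depth, valued by any anonymous, component-additive, monotone and submodular rule. The Shapley value is rank monotone for some positive license price if and only if the revenue that one link can add is bounded. In particular, if chains of licenses are counted with nonnegative stage coefficients and a positive license price, the rank monotone indices are exactly the two-stage $(\alpha,\beta)$-indices of Aleandri, Ciardiello and Di Liddo with $\alpha\ge 2\beta$.

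We then answer the same question for three standard families of centralities on undirected graphs, with nonnegative stage coefficients $a_k$. A walk index $\sum_k a_kA^k\one$, whose series has radius of convergence at least an absolute constant, is rank monotone if and only if it stops at the fourth stage and $a_3\ge 2a_4$. A PageRank-type index with summable coefficients is rank monotone if and only if it stops at the first stage. An independent-cascade index with transmission probability $p$ and nonincreasing coefficients is rank monotone if and only if it is undiscounted, or stops at the second stage with $a_1\ge(1+p)a_2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A licensed technology seldom stays with its first licensee. It is passed to partners and to the partners of partners, and its owner draws influence from the whole chain. Anyone who measures power in a sharing network must therefore decide how far along the chain to look.

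\citet{ACD} look two steps ahead. Their firms are grouped into sectors, or \emph{a priori} unions. A firm earns $\alpha$ for each license granted outside its sector, and it shares $\beta$ for each resulting sublicense with the competitors that supply the same licensee. They show that this index is a Shapley value, that a new link can lower the power of a third firm, and that the induced rankings depend on $\beta/\alpha$. The two-step horizon is an assumption of their model, expressed by the Inter-Union Neighborhood axiom. Since they regard the second term as a rescaled eigenvector centrality, it is natural to ask whether the index should be continued to later stages.

We show that there is an obstacle to doing so. Suppose two firms sign an agreement and nothing else changes. If rankings are to reflect control over technology, neither signatory should fall behind a bystander as a result. This requirement is called \emph{rank monotonicity}. It does not mention distance, yet it imposes a sharp limit on the number of stages, and the limit depends on what is counted. Table~\ref{tab} gives the limits that we prove.

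\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
What is counted & Assumption & Rank monotone if and only if\\
\midrule
Chains of licenses, & $a_1>0$ & $a_k=0$ for $k\ge3$, and $a_1\ge2a_2$\\
\quad shared within sectors & & \\
Walks & radius $R\ge R_0$ & $a_k=0$ for $k\ge5$, and $a_3\ge2a_4$\\
Random walks & $\sum_k a_k<\infty$ & $a_k=0$ for $k\ge2$\\
Adopters in a cascade & $a_k$ nonincreasing & $a_k=0$ for $k\ge3$, and $a_1\ge(1+p)a_2$;\\
 & & \quad or $a_k$ is constant\\
\bottomrule
\end{tabular}
\caption{\scriptsize Stage $k$ has coefficient $a_k\ge0$. Here $R$ is the radius of convergence of $\sum_k a_kt^k$, $R_0$ is an absolute constant, and $p$ is the transmission probability.}
\label{tab}
\end{table}

In Section~\ref{sec:rm} we state the axiom. Its study for PageRank goes back to \citet{Chien}, and most classical centralities satisfy it on strongly connected directed graphs \citep{BLV}. On undirected graphs, \citet{BFV} gave counterexamples for closeness, harmonic, betweenness and eigenvector centrality, for Katz's index and for PageRank. Of the measures they examined, only degree and Seeley's index, which is proportional to degree on connected graphs, pass the test. Later work weakened the axiom so as to protect only one of the two endpoints \citep{BDFV24,BDFV26}, or gave conditions on distance coefficients in the directed case \citep{BFP}. We keep the axiom for both endpoints and characterize the coefficients that satisfy it.

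In Section~\ref{sec:coop} we extend the cooperative game of \citet{ACD} to sublicensing of any depth. We assume no functional form for the revenue. It need only be anonymous, additive over components, monotone and submodular. We prove that the Shapley value can be made rank monotone by a positive license price exactly when a single link adds a bounded amount of revenue. In that case the revenue never exceeds that of a two-stage model. This gives an ordinal justification for the horizon of the $(\alpha,\beta)$-indices.

In Section~\ref{sec:walk} we continue the index in the direction of eigenvector centrality, by counting longer walks. This family contains the indices of \citet{Katz} and \citet{Bonacich}, diffusion centrality \citep{BCDJ} and total communicability \citep{BK}. The limit is four stages. To exclude infinite series we construct networks in which two firms have the same number of walks of every length, and a new link favors the bystander at all large lengths simultaneously. We also treat PageRank with a general damping sequence \citep{BBC}. There only multiples of the $\beta$-measure \citep{BG,BBHO} survive.

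In Section~\ref{sec:casc} each adopter is counted once, and transmission follows the independent cascade model \citep{KKT}. Here an unbounded horizon is possible, but only if distant adopters are not discounted. That the undiscounted index is rank monotone follows from a correlation inequality of \citet{BHK}, which we use as \citet[Lemma~3]{KN} do. The new part is the converse, together with the two-stage case.

The proofs are collected in the Appendix.

\section{Rank monotonicity in Sharing Networks}\label{sec:rm}

A network with \emph{a priori} unions is a finite simple undirected graph $G=(N,E)$ with a partition $\Pi=(S_1,\dots,S_r)$ of $N$. Nodes are firms, links are agreements and unions are sectors. A power index $\phi$ assigns a real number $\phi_i(G,\Pi)$ to each firm. The number of firms is not fixed.

\paragraph{Preliminary notation}
\begin{itemize}
\item[-] $S^i$ is the union containing $i$, and $S^{-i}=N\setminus S^i$.
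\item[-] $N(T)$ is the set of nodes with a neighbor in $T$, and $N(i,S)$ is the set of neighbors of $i$ in $S$.
\item[-] $d_i(S)=|N(i,S)|$, $d_i=d_i(N)$ and $d_i^{\ext}=d_i(S^{-i})$.
\item[-] $G-S$ is the subgraph induced on $N\setminus S$, and $G+xy$ is $G$ with the link $\{x,y\}$ added. A prime marks a quantity computed in $G'=G+xy$.
\end{itemize}

\begin{axiom}[Rank Monotonicity (RM)]
A power index $\phi$ satisfies \emph{Rank Monotonicity} if, for every $(G,\Pi)$, all nonadjacent firms $x,y$ in different unions, and every $z\notin\{x,y\}$,
\[
\phi_x(G,\Pi)\ge\phi_z(G,\Pi)\quad\Longrightarrow\quad \phi_x(G+xy,\Pi)\ge\phi_z(G+xy,\Pi).
\]
\end{axiom}

The axiom allows the bystander $z$ to gain or to lose, and it says nothing about the order of the two signatories. Links inside a sector are exempt, because they carry no primary license. The indices of Sections~\ref{sec:walk} and~\ref{sec:casc} do not depend on $\Pi$. For them one may take all unions to be singletons, so (RM) applies to every new link.

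The definition of \citet{BFV} also requires strict inequalities to be preserved. Our proofs show that all the rank monotone indices found below preserve them too, with one exception: the size of a firm's connected component, which is the case of Theorem~\ref{thm:casc} with $p=1$ and constant coefficients.

The $(\alpha,\beta)$-power index of \citet{ACD} is
\[
\varphi_i^{(\alpha,\beta)}=\alpha\, d_i^{\ext}+\beta\sum_{j\in N(i,S^{-i})}\frac{d_j(S^{-i})}{d_j(S^i)} .
\]
Even this index can violate the axiom.

\begin{example}\label{ex}
A carmaker $x\in S_1$ is linked to a chip designer $z\in S_3$. There are two network operators $y,\bar y\in S_2$. Operator $y$ is linked to $z$ and to $t$ further carmakers, while $\bar y$ is linked to $x$ and to $t$ further chip designers. Both $x$ and $z$ have power $2\alpha+(t+1)\beta$. If $x$ now signs with $y$, then $x$ gains $\alpha+\beta/(t+1)$ and $z$ gains $2\beta$. Taking $t$ large, we see that (RM) fails whenever $\alpha<2\beta$.
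\end{example}

\section{On cooperative indices with unbounded sublicensing}\label{sec:coop}

Suppose that a coalition in sector $S_\ell$ licenses its technology to a set $J$ of outside firms. The technology then circulates in $H=G-S_\ell$ and yields a sublicensing revenue $v(H,J)$. We leave the mechanism of circulation unspecified.

\begin{definition}
A \emph{propagation rule} assigns a number $v(H,J)$ to each finite graph $H$ and each $J\subseteq V(H)$, so that:
\begin{itemize}
\item[(P1)] $v$ is invariant under isomorphism and additive over the connected components of $H$, and it vanishes if $J=\emptyset$ or $H$ has no links;
\item[(P2)] $v$ does not decrease when a node is added to $J$ or a link is added to $H$;
\item[(P3)] $v(H,\cdot)$ is submodular.
\end{itemize}
The \emph{link sensitivity} of $v$ is
\[
\Lambda(v)=\sup_{H,\,J,\,e}\ \big[v(H+e,J)-v(H,J)\big]\in[0,\infty],
\]
where $e$ ranges over the pairs of nonadjacent nodes of $H$.
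\end{definition}

Given a license price $\alpha>0$, consider the TU-game
\[
\nu(T)=\alpha\sum_{i\in T}d_i^{\ext}+\sum_{\ell=1}^r v\big(G-S_\ell,\ N(T\cap S_\ell)\setminus S_\ell\big),
\]
and let $\varphi^{\alpha,v}$ be its Shapley value. Firms outside $S_\ell$ are null players in the $\ell$th term of the second sum. Hence
\begin{equation}\label{eq:sh}
\varphi^{\alpha,v}_i=\alpha\,d_i^{\ext}+\E\big[v(G-S^i,J_{P\cup\{i\}})-v(G-S^i,J_P)\big],
\end{equation}
where $P$ is the set of predecessors of $i$ in a uniformly random order of $S^i$, and $J_T=N(T)\setminus S^i$. The rule $v(H,J)=\beta\sum_{j\in J}\deg_H(j)$ gives the game of \citet{ACD} and the index $\varphi^{(\alpha,\beta)}$.

The next theorem is the main result of this section.

\begin{theorem}\label{thm:coop}
For a propagation rule $v$, the following are equivalent:
\begin{enumerate}
\item $\varphi^{\alpha,v}$ satisfies (RM) for some $\alpha>0$;
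\item $\varphi^{\alpha,v}$ satisfies (RM) on networks with three unions, for some $\alpha>0$;
\item $\Lambda(v)<\infty$.
\end{enumerate}
In this case (RM) holds for every positive $\alpha\ge\Lambda(v)$, and
\begin{equation}\label{eq:dom}
v(H,J)\le\Lambda(v)\sum_{j\in J}\deg_H(j)\qquad\text{for all }H\text{ and }J.
\end{equation}
\end{theorem}

By \eqref{eq:dom}, no coalition is worth more than in the two-stage game with $\beta=\Lambda(v)$. Later stages may modify the value of a sublicense, but only within a fixed bound, however large the market it opens.

To apply the theorem, let $p_k(j;H)$ be the number of simple paths in $H$ that start at $j$ and have $k$ links. Let $a_k$ be the value of a transfer at stage $k$, and take $\alpha=a_1$ and $v(H,J)=\sum_{j\in J}\sum_{k\ge2}a_kp_{k-1}(j;H)$. Then \eqref{eq:sh} becomes
\[
\varphi^{a}_i=a_1d_i^{\ext}+\sum_{k\ge2}a_k\sum_{j\in N(i,S^{-i})}\frac{p_{k-1}(j;G-S^i)}{d_j(S^i)} .
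\]

\begin{corollary}\label{cor:chain}
Let $a_1>0$ and $a_k\ge0$ for all $k$. Then $\varphi^a$ satisfies (RM) if and only if $a_k=0$ for all $k\ge3$ and $a_1\ge2a_2$. These are the indices $\varphi^{(\alpha,\beta)}$ with $\alpha\ge2\beta$.
\end{corollary}

\section{On indices that count walks}\label{sec:walk}

Let $A$ be the adjacency matrix of $G$, and let $W_k(i)=(A^k\one)_i$ be the number of walks of length $k$ from $i$. With singleton unions, $\varphi^{(\alpha,\beta)}=(\alpha-\beta)W_1+\beta W_2$. This suggests a second continuation of the index, in which a technology may return to firms that it has already visited.

\begin{definition}
Let $a_k\ge0$ for $k\ge1$, and let $R\in(0,\infty]$ be the radius of convergence of $\sum_k a_kt^k$. The \emph{walk index}
\[
\psi^a_i=\sum_{k\ge1}a_kW_k(i)
\]
is defined on the networks with spectral radius less than $R$. For this index, (RM) is required whenever $G+xy$ is such a network.
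\end{definition}

If $R=\infty$, the index is defined on all networks. If $R\le1$, it is defined only on networks without links, so some lower bound on $R$ is needed in the following characterization.

\begin{theorem}\label{thm:walk}
There is an absolute constant $R_0$ such that, whenever $R_0\le R\le\infty$, the walk index $\psi^a$ satisfies (RM) if and only if
\[
a_k=0\ \text{ for all }k\ge5,\qquad\text{and}\qquad a_3\ge2a_4 .
\]
The same is true if (RM) is required only for connected $G$.
\end{theorem}

For instance, diffusion centrality $\sum_{k=1}^Tq^kW_k$, with $q>0$, is rank monotone exactly when $T\le3$, or $T=4$ and $q\le1/2$. Total communicability $e^{tA}\one$ fails the axiom for every $t>0$. Katz's index fails it for every attenuation factor in $(0,1/R_0]$, so heavy discounting does not help.

The positive part of the theorem rests on inequalities that hold in every graph.

\begin{proposition}\label{prop:ineq}
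Let $x,y,z$ be distinct nodes of $G$, with $x,y$ nonadjacent, and put
\[
\delta_k=\big[W_k'(x)-W_k(x)\big]-\big[W'_k(z)-W_k(z)\big].
\]
Then $\delta_1,\delta_2,\delta_3\ge0$ and $\delta_4+2\delta_3\ge0$.
\end{proposition}

All infinite series are excluded by one family of networks.

\begin{proposition}\label{prop:univ}
There is an integer $B_0$ with the following property. For all integers $B\ge B_0$ and $L\ge2$ there is a connected network $G$, with distinct nodes $x,y,z$ and $x,y$ nonadjacent, such that:
\begin{enumerate}
\item $W_k(x)=W_k(z)$ for all $k$;
\item $G+xy$ has maximum degree at most $B^2$ and spectral radius less than $B-1$;
\item $W'_k(z)\ge W'_k(x)$ for all $k\ge22$;
\item $W'_k(z)-W'_k(x)\ge B^{k-5}$ for $26\le k\le L$.
\end{enumerate}
\end{proposition}

In a walk index the shared item is copied at each step. If it is instead divided among a firm's partners, $A$ is replaced by the matrix $M$ with $M_{ij}=1/d_j$ for adjacent $i,j$ and $M_{ij}=0$ otherwise. The \emph{random-walk index} is $\pi^a=\sum_{k\ge1}a_kM^k\one$. Geometric coefficients give the PageRank ranking, and $M\one$ is the $\beta$-measure.

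\begin{proposition}\label{prop:rw}
Let $a_k\ge0$ and $\sum_k a_k<\infty$. Then $\pi^a$ satisfies (RM) if and only if $a_k=0$ for all $k\ge2$. The same is true if (RM) is required only for connected $G$.
\end{proposition}

\section{On indices that count adopters}\label{sec:casc}

Finally, suppose that each adopter counts once, at the stage when the technology first reaches it. Each link is \emph{open} independently with probability $p\in(0,1]$. Let $\tau(i,j)$ be the length of a shortest open path from $i$ to $j$, with $\tau(i,j)=\infty$ if there is none.

\begin{definition}
Let $a_1\ge a_2\ge\dots\ge0$, and put $a_\infty=0$. The \emph{cascade index} is
\[
\chi^{a,p}_i=\sum_{j\ne i}\E\big[a_{\tau(i,j)}\big].
\]
\end{definition}

For $p=1$ these are distance-based indices, including harmonic and decay centrality. For $a_k\equiv1$ the index is the expected number of adopters.

\begin{theorem}\label{thm:casc}
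The cascade index $\chi^{a,p}$ satisfies (RM) if and only if one of the following holds:
\begin{enumerate}
\item $a_3=0$ and $a_1\ge(1+p)a_2$;
\item $a_k=a_1$ for all finite $k$.
\end{enumerate}
If $p^ka_k\to0$, the same is true when (RM) is required only for connected $G$.
\end{theorem}

Case 2 does not carry over to the game of Section~\ref{sec:coop}, in which a technology never re-enters the sector it came from. Let $v(H,J)$ be the expected number of nodes lying in open components of size at least two that meet $J$. This is a propagation rule. It has $\Lambda(v)=\infty$, as one sees by linking an isolated licensee to the center of a large star. By Theorem~\ref{thm:coop}, its Shapley value violates (RM) at every license price.

\section*{Concluding Remarks}

In each family considered here, rank monotonicity determines how many stages can carry a positive coefficient: one for random walks, two for chains of licenses shared within sectors, and four for walks. For cascades the number is two, unless all stages have the same coefficient. The two-stage horizon of the $(\alpha,\beta)$-indices can thus be derived from a requirement on rankings, which also restricts a sublicense to at most half the value of a license.

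Several questions remain. We have assumed nonnegative coefficients, whereas harmful propagation calls for coefficients of both signs. Theorem~\ref{thm:walk} does not cover series with a small radius of convergence. Our counterexamples use as many firms as the coefficients require, and it would be useful to know how the admissible coefficients depend on a bound on the size of the market. Finally, our indices credit a chain to the firm at which it starts, and royalties paid to intermediaries may lead to different limits.

\section*{Appendix: Proofs}

Throughout, $g=\phi_x-\phi_z$ denotes the lead of $x$ over $z$ in $G$ for the index under study, and $g'$ denotes the lead in $G+xy$. If $g'\ge g$ always holds, then both weak and strict inequalities are preserved.

\begin{proof}[\bf Proof of Theorem~\ref{thm:coop}]
Statement 1 trivially implies statement 2.

\medskip\noindent\emph{STEP 1: statement 3 implies statement 1 and \eqref{eq:dom}.}
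Let $\alpha\ge\Lambda(v)$ be positive, add a link $xy$ between different unions, and use \eqref{eq:sh}. For firm $x$, the graph $G-S^x$ and the set $J_P$ are unchanged, while $y$ is added to $J_{P\cup\{x\}}$. So $x$ gains at least $\alpha$.

Let $z\in S^x$. Its marginal contribution can change only if $x\in P$, and then $y$ is added to both $J_P$ and $J_{P\cup\{z\}}$. By (P2) and (P3), this does not increase the marginal contribution. The same argument applies to $z\in S^y$. If $z$ lies in any other union, both sets are unchanged and $G-S^z$ acquires one link. The first term in the expectation then grows by at most $\Lambda(v)$, and the subtracted term does not decrease. In all cases $g'\ge g$.

To prove \eqref{eq:dom}, delete the links of $H$ that meet $J$, one at a time. There are at most $\sum_{j\in J}\deg_H(j)$ of them, each deletion lowers $v$ by at most $\Lambda(v)$, and the final value is $0$ by (P1).

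\medskip\noindent\emph{STEP 2: a test network.}
Assume statement 2. Let $b=v(K_2,V(K_2))$, where $K_2$ is a single link, and put $c=2\alpha+b$. Fix a graph $H$ with nonadjacent nodes $x,y$, and write
\[
\Delta(J)=v(H+xy,J)-v(H,J)\ge0,\qquad J\subseteq V(H).
\]
Given $J$, take any graph $F$, disjoint from $H$, with a set $I$ of $m\ge1$ nodes such that
\begin{equation}\label{eq:big}
\alpha m+v(F,I)\ge\alpha|J|+v(H,V(H)).
\end{equation}
Form $G$ from $H$ and $F$ as follows. Join $x$ to every node of $I$, add a node $z$ joined to every node of $J$, and attach $t\ge0$ leaves to $z$. Let $S_2=\{y\}$ and $S_3=V(F)\cup\{z\}$, and let $S_1$ contain all the other nodes.

The graph $G-S_3$ consists of $H$ and $t$ isolated nodes. Apart from $z$, the members of $S_3$ with an external neighbor are the nodes of $I$, and their only external neighbor is $x$. Firm $z$ precedes all of them with probability $\theta=1/(m+1)$. Therefore
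\begin{equation}\label{eq:z}
\varphi_z=\alpha(|J|+t)+\theta\,v(H,J)+(1-\theta)\big[v(H,J\cup\{x\})-v(H,\{x\})\big],
\end{equation}
and $\varphi'_z$ is given by the same formula with $H+xy$ in place of $H$.

The graph $G-S_1$ is the disjoint union of $F$ and a graph on $\{y,z\}$. Only $x$ supplies $F$, and the second part contributes between $0$ and $b$ to the power of $x$. With $Q=\alpha d_x^{\ext}+v(F,I)$, which does not depend on $t$, we obtain
\[
\varphi_x\ge Q,\qquad \varphi'_x\le Q+\alpha+b .
\]
By \eqref{eq:big}, $\varphi_z\le Q$ when $t=0$. We can thus choose $t$ so that $Q-\alpha<\varphi_z\le Q$. Then $g\ge0$, and (RM) gives $\varphi'_z-\varphi_z\le c$. By \eqref{eq:z},
\begin{equation}\label{eq:test}
\theta\,\Delta(J)+(1-\theta)\big[\Delta(J\cup\{x\})-\Delta(\{x\})\big]\le c .
\end{equation}

\medskip\noindent\emph{STEP 3: statement 2 implies statement 3.}
Let $C$ be the supremum of $v(F,\{w\})$ over all graphs $F$ and nodes $w$. If $C=\infty$, then \eqref{eq:big} can always be met with $m=1$, so \eqref{eq:test} holds with $\theta=1/2$ for every $J$. The choice $J=\{x\}$ gives $\Delta(\{x\})\le2c$. Hence $\Delta(J)\le2c+\Delta(\{x\})\le4c$ for every $J$.

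If $C<\infty$, meet \eqref{eq:big} by taking $m$ large. By (P2), $v(H+xy,J\cup\{x\})\ge v(H+xy,J)$. By (P3) and nonnegativity, $v(H,J\cup\{x\})\le v(H,J)+v(H,\{x\})$. It follows that
\[
\Delta(J\cup\{x\})-\Delta(\{x\})\ge\Delta(J)-v(H+xy,\{x\})\ge\Delta(J)-C,
\]
and \eqref{eq:test} gives $\Delta(J)\le c+C$. In both cases the bound is independent of $H$, $J$, $x$ and $y$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:chain}]
Suppose $a_k>0$ for some $k\ge3$. Let $H$ be a path with $k-2$ links starting at $j$, with $D$ leaves attached to its other end. Then $\deg_H(j)=1$ and $v(H,\{j\})\ge a_kD$. As $D$ is arbitrary, \eqref{eq:dom} cannot hold with $\Lambda(v)$ finite, so (RM) fails. If $a_k=0$ for all $k\ge3$, then $\Lambda(v)=2a_2$. The condition $a_1\ge2a_2$ is then sufficient by Theorem~\ref{thm:coop} and necessary by Example~\ref{ex}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:ineq}]
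Splitting a walk at its first use of the new link gives
\begin{equation}\label{eq:first}
W'_k(i)-W_k(i)=\sum_{s=0}^{k-1}\Big[(A^s)_{ix}W'_{k-1-s}(y)+(A^s)_{iy}W'_{k-1-s}(x)\Big].
\end{equation}
Write $\mu=A_{zx}$, $\eta=A_{zy}$ and $c_{ij}=(A^2)_{ij}$. Counting neighbors, we have
\[
d_x\ge\mu+c_{zx},\qquad d_z\ge\mu+c_{zx},\qquad d_y\ge\eta+c_{zy},\qquad c_{xy}\ge\mu\eta .
\]
From \eqref{eq:first}, $\delta_1=1$, $\delta_2=d_y+1-\mu-\eta\ge0$, and
\[
\delta_3=W_2(y)+2d_x+1+c_{xy}-\mu(d_y+1)-\eta(d_x+1)-c_{zx}-c_{zy}.
\]
A neighbor $u\ne z$ of $y$ has degree at least $1+A_{uz}$. Thus $W_2(y)\ge\eta d_z+d_y-\eta+c_{zy}$, and
\begin{equation}\label{eq:d3}
\delta_3\ge\eta(d_z-1)+\mu\eta\ge\mu\eta\,d_z .
\end{equation}

For $k=4$, formula \eqref{eq:first} gives $W'_3(y)=W_3(y)+W_2(x)+2d_y+1+c_{xy}$, and then
\begin{align*}
W'_4(x)-W_4(x)&\ge W_3(y)+W_2(x)+d_xd_y+d_x+2d_y+1+c_{xy}(d_x+2),\\
W'_4(z)-W_4(z)&=\mu\big(W_2(y)+d_x+1\big)+\eta\big(W_2(x)+d_y+1\big)\\
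&\qquad+c_{zx}(d_y+1)+c_{zy}(d_x+1)+(A^3)_{zx}+(A^3)_{zy}.
\end{align*}
The quantity $W_3(y)-\mu W_2(y)-(A^3)_{zy}$ is the sum of $d_w-\mu-A_{wz}$ over all walks $(y,u,w)$. The walks with $u=z$ contribute $\eta[W_2(z)-(1+\mu)d_z]$ in total. The $c_{zy}$ walks with $w=z$ contribute at least $c_{zx}$ each. Every other walk contributes a nonnegative amount, since $d_w\ge1+A_{wz}$. Moreover,
\[
d_xd_y+c_{zx}c_{zy}-c_{zx}d_y-c_{zy}d_x=(d_x-c_{zx})(d_y-c_{zy})\ge0 .
\]
Combining these facts, we obtain
\begin{align*}
\delta_4\ge{}&\eta\big[W_2(z)-(1+\mu)d_z\big]+(1-\eta)W_2(x)-(A^3)_{zx}\\
&+d_x+2d_y+1+c_{xy}(d_x+2)-\mu(d_x+1)-\eta(d_y+1)-c_{zx}-c_{zy}.
\end{align*}

Suppose $\eta=0$. The difference $W_2(x)-(A^3)_{zx}$ counts the two-step walks from $x$ whose end is not a neighbor of $z$. These include the $c_{zx}$ walks that end at $z$. So $\delta_4\ge(1-\mu)(d_x+1)+2d_y-c_{zy}\ge0$.

Suppose $\eta=1$. The difference $W_2(z)-(A^3)_{zx}$ counts the two-step walks from $z$ whose end is not a neighbor of $x$. If $\mu=0$, these include the $d_z$ walks that return to $z$. So the first line of the bound is at least $-2\mu d_z$. The second line equals
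\[
(d_x-c_{zx})+(d_y-c_{zy})+c_{xy}(d_x+2)-\mu(d_x+1),
\]
which is nonnegative because $c_{xy}\ge\mu$.

In both cases $\delta_4\ge-2\mu\eta\,d_z$, and \eqref{eq:d3} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:univ}]
All estimates are for $B\to\infty$ and are uniform in $L$. As in \citet{BFV}, we reduce the count of walks to a few classes of equivalent nodes.

\medskip\noindent\emph{STEP 1: the network.}
Let $D$ be the least multiple of $4$ with $B^2\le2.2D$. Take seven \emph{hubs} $x,x_1,x_2,x_3,x_4,z,\bar z$. Give each pair of the first five hubs $D/4$ common neighbors of degree two, and give the pair $z,\bar z$ exactly $D$ common neighbors of degree two. Call all these neighbors \emph{connectors}, and let $y$ be a connector of $z$ and $\bar z$. Finally, join all seven hubs to the root $o$ of a complete $B$-ary tree of depth $L$. This defines $G$.

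Partition the nodes into the hubs, the connectors and the levels of the tree. The number of neighbors that a node has in any class depends only on its own class. By induction $W_k$ is constant on each class, which proves statement 1.

The maximum degree of $G'$ is $D+2\le B^2$. The tree has spectral radius at most $2\sqrt B$. The other links form a bipartite graph with the hubs on one side, in which at most $2D+10$ two-step walks start at any hub. So $G'$ has spectral radius at most $\sqrt{2D+10}+2\sqrt B$. Since $2D=\frac{10}{11}B^2+O(1)$, statement 2 holds for large $B$.

\medskip\noindent\emph{STEP 2: a growth bound.}
The graph $G'$ is bipartite. Let $U$ be the side that contains the hubs; it contains neither $o$ nor $y$. We have $W'_2\le2.2D+O(B)$ at every node other than $o$ and $y$, and $W'_2=O(D)$ at these two nodes. Every neighbor of $o$ or $y$ has degree greater than $B$. Hence the average of $W'_2$ over the neighbors of any node $i$, which is $W'_3(i)/W'_1(i)$, is also at most $2.2D+O(B)$. For large $B$ it follows that
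\begin{equation}\label{eq:growth}
W'_{k+2}(i)\le2.21\,D\,W'_k(i)\qquad(i\in U)
\end{equation}
for $k=0,1$. Multiplying repeatedly by the nonnegative matrix $(A')^2$, restricted to $U$, gives \eqref{eq:growth} for all $k$.

\medskip\noindent\emph{STEP 3: a recursion.}
Put $X_k=W'_k(x)$, $Y_k=W'_k(x_1)$ and $Z_k=W'_k(z)$. In $G'$ the nodes $x_1,\dots,x_4$ are symmetric, and so are $z$ and $\bar z$. Thus
\begin{align*}
X_{k+2}&=DX_k+DY_k+X_k+2Z_k+W'_{k+1}(o),\\
Y_{k+2}&=\tfrac14DX_k+\tfrac74DY_k+W'_{k+1}(o),\\
Z_{k+2}&=2DZ_k+X_k+W'_{k+1}(o).
\end{align*}
The last term cancels in the differences $s_k=X_k-Y_k$ and $e_k=Z_k-X_k$:
\begin{equation}\label{eq:rec}
s_{k+2}=\tfrac34Ds_k+X_k+2Z_k,\qquad e_{k+2}=(2D-2)e_k+Ds_k-2X_k .
\end{equation}
Consider the condition
\begin{equation}\label{eq:inv}
e_k\ge0\quad\text{and}\quad Ds_k\ge2X_k .
\end{equation}
If it holds at $k$, then \eqref{eq:rec} gives $e_{k+2}\ge0$ and $s_{k+2}\ge\frac92X_k$. By \eqref{eq:growth},
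\[
Ds_{k+2}-2X_{k+2}\ge(4.5-4.42)DX_k\ge X_k .
\]
So \eqref{eq:inv} holds at $k+2$, and $e_{k+4}\ge X_k$.

\medskip\noindent\emph{STEP 4: condition \eqref{eq:inv} holds at $k=22$ and $k=23$.}
Let $n_{2j}=(2D)^j$ and $n_{2j+1}=D(2D)^j$. For fixed $k$, \eqref{eq:growth} gives $W'_k=O(n_k)$ on $U$. The root has $B+7$ neighbors, all in $U$, so $W'_{k+1}(o)/(Dn_k)\to0$. By induction, $X_k/n_k$, $Y_k/n_k$ and $Z_k/n_k$ all tend to $1$.

By \eqref{eq:rec}, the limits $\sigma_k=\lim Ds_k/n_k$ and $\varepsilon_k=\lim De_k/n_k$ exist and satisfy
\[
\sigma_{k+2}=\tfrac38\sigma_k+\tfrac32,\qquad\varepsilon_{k+2}=\varepsilon_k+\tfrac12\sigma_k-1,
\]
with $\sigma_0=\varepsilon_0=0$, $\sigma_1=1$ and $\varepsilon_1=-1$. Solving, we find
\begin{align*}
\sigma_{2j}&=2.4-2.4\,(3/8)^j,&\varepsilon_{2j}&>0.2j-1.92,\\
\sigma_{2j+1}&=2.4-1.4\,(3/8)^j,&\varepsilon_{2j+1}&>0.2j-2.12 .
\end{align*}
For $j=11$ both values of $\sigma$ exceed $2$ and both values of $\varepsilon$ are positive. Hence \eqref{eq:inv} holds at $k=22$ and $k=23$ once $B$ is large.

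By STEP 3, \eqref{eq:inv} then holds for all $k\ge22$, which proves statement 3. For $26\le k\le L$ we also get $e_k\ge X_{k-4}\ge B^{k-5}$, by counting the walks that go from $x$ to $o$ and then down the tree. This is statement 4.
\end{proof}

For polynomials we use a lemma that turns a large loss of lead into a reversal.

\begin{lemma}\label{lem:pad}
Let $K\ge2$, $a_K>0$ and $a_k=0$ for $k>K$. Suppose that $G$ is connected and has pendant paths with $K-1$ links attached at $x$ and at $z$, neither containing $y$. If $g'-g<-a_K$ for $\psi^a$, then $\psi^a$ violates (RM) on a connected network.
\end{lemma}
\begin{proof}
Attach a leaf to the far end of the path at $x$. In both $G$ and $G'$ this leaf is at distance $K$ from $x$, along a unique path, and at distance more than $K$ from $z$. Each such leaf therefore raises both $g$ and $g'$ by exactly $a_K$. Each leaf at the far end of the other path lowers both by $a_K$. We can thus arrange that $0<g\le a_K$, and then $g'<0$.
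\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:walk}]
If the stated conditions hold, Proposition~\ref{prop:ineq} gives
\[
g'-g=a_1\delta_1+a_2\delta_2+(a_3-2a_4)\delta_3+a_4(\delta_4+2\delta_3)\ge0 .
\]
For the converse take $R_0=B_0$. There are four cases, and each counterexample is connected. A walk in $G'$ is called \emph{new} if it uses the link $xy$.

\medskip\noindent\emph{CASE 1: the series is a polynomial of degree $4$ with $a_3<2a_4$.}
Join $z$ to $x$, to $y$ and to $D$ leaves, and add the pendant paths of Lemma~\ref{lem:pad}. The number of new walks of length at most $4$ that avoid these $D$ leaves does not depend on $D$. For each such leaf $\ell$, the new walks of length at most $4$ from $x$ through $\ell$ are $xyz\ell$, $xyz\ell z$ and $xyxz\ell$. Those from $z$ are $zxyz\ell$, $zyxz\ell$, $z\ell zxy$ and $z\ell zyx$. So $g'-g=(a_3-2a_4)D+O(1)$, and Lemma~\ref{lem:pad} applies for large $D$.

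\medskip\noindent\emph{CASE 2: the series is a polynomial of degree $K\ge5$.}
Choose an integer $m$ with $ma_K>a_{K-1}+2a_K$. Give $y$ and $z$ exactly $m$ common neighbors, and join $x$ to $z$ by a separate path with $K$ links. Attach at $x$ a path with $K-4$ links whose far end carries $D$ leaves. Add the pendant paths of Lemma~\ref{lem:pad}. Again only walks through one of the $D$ leaves matter as $D\to\infty$. These leaves are at distance $K-3$ from $x$, so there are at least $mD$ new walks of length $K$ from $z$.

Now take a new walk of length at most $K$ from $x$ through one of these leaves. Suppose it uses $xy$ before its first visit to such a leaf. It must then begin with a closed walk at $x$ that uses $xy$ and has length at most $3$. The link $xy$ lies in no triangle, so this closed walk is $xyx$. The walk then goes straight to a leaf, since a detour would cost two steps. This gives $D$ walks of length $K-1$ and $D$ walks of length $K$. If the walk first uses $xy$ after visiting a leaf, its length is at least $2(K-3)+1$. This forces $K=5$ and gives $D$ more walks of length $K$. Therefore
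\[
g'-g\le(a_{K-1}+2a_K-ma_K)D+O(1),
\]
and Lemma~\ref{lem:pad} applies for large $D$.

\medskip
In the remaining cases we use the networks of Proposition~\ref{prop:univ}. Whenever $B-1\le R$, they lie in the domain of $\psi^a$, they have $g=0$, and
\begin{equation}\label{eq:tail}
-g'\ge\sum_{k=26}^La_kB^{k-5}-B^{42}\sum_{k=1}^{21}a_k .
\end{equation}
Here we used $W'_k(x)\le B^{2k}$ for $k\le21$.

\medskip\noindent\emph{CASE 3: $R=\infty$ and the series is not a polynomial.}
Fix $L\ge48$ with $a_L>0$. The right side of \eqref{eq:tail} is positive for large $B$.

\medskip\noindent\emph{CASE 4: $R_0\le R<\infty$.}
Fix $B=\lfloor R\rfloor+1$. Since $B>R$, the series $\sum_ka_kB^k$ diverges. The right side of \eqref{eq:tail} is therefore positive for large $L$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:rw}]
The number $(M\one)_i$ is the sum of $1/d_j$ over the neighbors $j$ of $i$. The link $xy$ raises this number at $x$ and does not raise it at $z$. This proves sufficiency.

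Conversely, take a clique of size $n$. Join two further nodes $x$ and $z$ to the same node of the clique, attach one leaf to each of $x$ and $z$, and let $y$ be another node of the clique. By symmetry $g=0$. In $G'$ we have
\[
\big((M')^k\one\big)_i=d'_i\,\E_i\big[1/d'_{\xi_k}\big],
\]
where $(\xi_k)$ is the simple random walk started at $i$. For $i\in\{x,z\}$ this number lies in $[0,3]$.

Fix $k$ and let $n\to\infty$. A walk that enters the clique remains there until time $k$ with probability tending to $1$, so such walks contribute $o(1)$. The only other walk alternates between $i$ and its leaf, and it contributes $(d'_i)^{-\lfloor k/2\rfloor}$. As $d'_x=3$ and $d'_z=2$, dominated convergence gives
\[
g'\longrightarrow\sum_{k\ge1}a_k\big(3^{-\lfloor k/2\rfloor}-2^{-\lfloor k/2\rfloor}\big).
\]
The limit is negative if $a_k>0$ for some $k\ge2$.
\end{proof}

The last proof uses the following result. Let $C_s$ be the set of links that lie on open paths starting at $s$, and write $s\nleftrightarrow t$ if no open path joins $s$ and $t$.

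\begin{theorem}[Theorem 1.5 of \citealp{BHK}]\label{thm:bhk}
Let the links of a finite graph be open independently, and let $s\ne t$ be nodes with $\Pr(s\nleftrightarrow t)>0$. Let $f$ and $h$ be functions of $(C_s,C_t)$, each nondecreasing in $C_s$ and nonincreasing in $C_t$. Then
\[
\E[fh\mid s\nleftrightarrow t]\ge\E[f\mid s\nleftrightarrow t]\ \E[h\mid s\nleftrightarrow t].
\]
\end{theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:casc}]
\emph{STEP 1: constant coefficients.}
We may assume $a_k\equiv1$. If $p=1$, then after the addition $z$ either lies in the component of $x$ or has an unchanged component, so (RM) holds.

Let $p<1$. Let $f$ be the number of nodes in the open component of $x$ minus the number in that of $z$. Since $f=0$ when these components coincide,
\[
g=\Pr\nolimits_G(x\nleftrightarrow z)\ \E_G[f\mid x\nleftrightarrow z],
\]
and likewise for $g'$. Apply Theorem~\ref{thm:bhk} in $G'$, with $h$ the indicator of $xy\in C_x$, that is, of the event that $xy$ is open. We obtain
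\[
\E_{G'}[f\mid x\nleftrightarrow z]\ge\E_{G'}[f\mid x\nleftrightarrow z,\ h=0]=\E_G[f\mid x\nleftrightarrow z].
\]
So $g'\ge\lambda g$ for some $\lambda>0$, and both weak and strict inequalities are preserved.

\medskip\noindent\emph{STEP 2: the case $a_3=0$.}
The term of the pair $\{x,z\}$ cancels in $g$ and in $g'$. The only other term of $\chi_z$ that can change is that of $y$. It grows by at most $p^2a_2$, because a change requires both $zx$ and $xy$ to be open. The term of $y$ in $\chi_x$ grows by at least $p(a_1-a_2)$, and no term decreases. Thus $g'-g\ge p\,(a_1-(1+p)a_2)$.

For the converse, join $x$ and $y$ to all nodes of a clique of size $n$. Join $z$ and a node $\bar y$ to all nodes of a second clique of size $n$, and add the link $xz$. By symmetry $g=0$. When $xy$ is added, $z$ gains exactly $p^2a_2$, while $x$ gains at most
\[
p(a_1-a_2)+a_2(1-p^2)^n+na_2(1-p^2)^{n-1}.
\]
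If $a_1<(1+p)a_2$, then $g'<0$ for large $n$.

\medskip\noindent\emph{STEP 3: a weighted form of (RM).}
From now on assume (RM) and $a_3>0$. For nodes $i,w$ of a graph $F$, put $\kappa(i,w)=p\,\E[a_{\tau(i,w)+1}]$. Each leaf attached at $w$ adds exactly $\kappa(i,w)$ to $\chi_i$. Given weights $\omega_w\ge0$, attach $\lfloor n\omega_w\rfloor$ leaves at each $w$ and let $n\to\infty$. Then (RM) gives
\begin{equation}\label{eq:wt}
\sum_w\omega_w\big[\kappa(x,w)-\kappa(z,w)\big]>0\ \Longrightarrow\ \sum_w\omega_w\big[\kappa'(x,w)-\kappa'(z,w)\big]\ge0 .
\end{equation}
The only disconnected $F$ used below has two components, containing $x$ and $y$ respectively. Joining $x$ to $y$ by a path with $\ell$ links changes each value of $\kappa$ and $\kappa'$ on $F$ by at most $p^\ell a_\ell$. So if $p^\ell a_\ell\to0$, the instances of \eqref{eq:wt} that we need follow from (RM) on connected networks.

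\medskip\noindent\emph{STEP 4: the coefficients are geometric.}
Put $b_k=p^ka_k$. Fix $m\ge2$ and $s,t\ge1$ with $b_s,b_t>0$. Let $F+xy$ be a path on which $u,x,y,z,w$ appear in this order. Let the distances from $u$ to $x$, from $x$ to $z$ and from $z$ to $w$ be $s-1$, $m$ and $t-1$, so that $u=x$ and $w=z$ are allowed. With weights on $u$ and $w$ only, \eqref{eq:wt} reads
\[
\omega_ub_s>\omega_wb_t\ \Longrightarrow\ \omega_u(b_s-b_{s+m})\ge\omega_w(b_t-b_{t+m}).
\]
Take $\omega_w=1/b_t$ and let $\omega_u$ decrease to $1/b_s$. This gives $b_{s+m}/b_s\le b_{t+m}/b_t$, and exchanging $s$ and $t$ gives equality. Call the common ratio $\theta_m$.

Since $b_1,b_2,b_3>0$, we have $\theta_2>0$, and so every $b_k$ is positive. Now $\theta_2b_{s+1}=b_{s+3}=\theta_3b_s$ for all $s$. Hence $b_k=b_1b^{k-1}$ with $b=\theta_3/\theta_2>0$. As $(a_k)$ is nonincreasing, $b\le p$.

\medskip\noindent\emph{STEP 5: there is no discount.}
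Suppose $b<p$, and normalize $b_1=1$. Let $F$ be the path $x,u,w,z,y$, so that $F+xy$ is a cycle of length five. In $F$, nodes at distance $k$ have $\kappa=b^k$. In the cycle, nodes at distance one and two have $\kappa'$ equal respectively to
\[
\kappa_1=b+(1-p)b^4,\qquad\kappa_2=b^2+(1-p^2)b^3 .
\]
At the nodes $x,u,w,z$, the brackets on the left of \eqref{eq:wt} are
\[
1-b^3,\qquad b-b^2,\qquad-(b-b^2),\qquad-(1-b^3),
\]
and those on the right are
\[
1-\kappa_2,\qquad\kappa_1-\kappa_2,\qquad-(\kappa_1-\kappa_2),\qquad-(1-\kappa_2).
\]
Put weights first on $\{x,w\}$ and then on $\{u,z\}$, and pass to the limit as in STEP 4. The two resulting inequalities give
\[
\frac{1-\kappa_2}{1-b^3}=\frac{\kappa_1-\kappa_2}{b-b^2}.
\]
However,
\[
(\kappa_1-\kappa_2)(1+b+b^2)-b(1-\kappa_2)=b^3(p-b)\big(p-(1-p)b^2\big)>0,
\]
a contradiction. Hence $b=p$, and $(a_k)$ is constant.
\end{proof}

\end{document}
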